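# Tight Treewidth Bounds under SETH for Patchwork, Temporal and Phylogeny CSPs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dabrowski, Jonsson, Ordyniak and Osipov solve infinite-domain constraint satisfaction problems (CSPs) with the patchwork property by tabulating the complete certificates on each bag of a tree decomposition. We study when this can be beaten. We assume the Strong Exponential Time Hypothesis (SETH) and that a decomposition of width $w$ is given, and we determine the optimal dependence on $w$ up to a factor $1+o(1)$ in the exponent.

Take any non-trivial finite set of basic relations with the patchwork property whose complete instances can be checked in polynomial time. For the hardest finite language of Boolean combinations of these relations, the optimum is the number of complete certificates on $w$ variables. We then classify all finite temporal languages and all finite phylogeny languages. Each is either solvable in polynomial time or has optimum $2^w$ or $w^w$, and a finite test separates the last two cases. We also obtain the optimum for Allen's Interval Algebra, the Block Algebra, the Cardinal Direction Calculus, RCC5 and RCC8. For RCC5 and RCC8 it is $2^{\Theta(w^2)}$, which answers a question of Dabrowski et al.

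## 1. Introduction

An instance of CSP$(\Gamma)$ applies relations from a constraint language $\Gamma$ to variables, and asks whether all these constraints can hold at once. When the variables stand for time points, regions or leaves of an evolutionary tree, the natural domain is infinite. Many such problems are NP-hard, so one looks for structure in the instance that an algorithm can use.

The best-studied structure of this kind is a tree decomposition of small width $w$. Bodirsky & Dalmau [4] and Huang et al. [14] gave algorithms for large classes of infinite-domain CSPs that are polynomial for each fixed $w$. Dabrowski et al. [12] proved fixed-parameter tractability when $\Gamma$ is built from basic relations $\mathbf A$ with a decidable CSP and the *patchwork property*. Their running time is governed by the number $N_{\mathbf A}(w)$ of complete certificates on $w$ variables. For three calculi they excluded $2^{o(w\log w)}$ dependence under the Exponential Time Hypothesis, and they left the complexity of RCC5 and RCC8 open.

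This raises two general questions. Is the number of certificates the true price of treewidth? And which NP-hard languages avoid paying it?

Our main results answer the first question for all non-trivial patchwork languages with efficiently checkable certificates. They answer the second for the two families of non-binary languages to which [12] applies patchwork. We say that a problem has *cost* $f(w)$ if it can be solved in $f(w)^{1+o(1)}n^{O(1)}$ time, but not in $f(w)^{1-\varepsilon}n^{O(1)}$ time for any $\varepsilon>0$. Under SETH we prove the following.

| Constraint language | Cost |
|---|---|
| Hardest finite language over such an $\mathbf A$ | $N_{\mathbf A}(w)$ |
| Any finite temporal language not in P | $2^w$ or $w^w$ |
| Any finite phylogeny language not in P | $2^w$ or $w^w$ |
| Any finite Boolean expansion of Allen's basic relations not in P | $2^w$ or $w^{2w}$ |
| Interval Algebra, Cardinal Direction Calculus | $w^{2w}$ |
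| $d$-dimensional Block Algebra | $w^{2dw}$ |
| RCC5, RCC8 | $N_{\mathbf A}(w)=2^{\Theta(w^2)}$ |

For example, the forbidden triple problem has cost $2^w$, while quartet consistency has cost $w^w$.

Bounds of this precision are known for several classes of finite-domain problems. They begin with the work of Lokshtanov et al. [18]; see also Okrasa & Rzążewski [20] and Greilhuber et al. [13]. There, a reduction can store information in the values of single variables. In our setting, the information lies in the relations between variables, and these depend on each other. We extract independent bits from them by hashing and covering with translates, techniques due to Sipser [23] and Lautemann [17]. This requires no structural knowledge of $\mathbf A$. Counting variables would not suffice, since RCC8 instances with $v$ variables can be solved in $2^{O(v\log v)}$ time (see [16]).

After the preliminaries, the article has three parts. Section 3 contains the algorithms. Section 4 proves the general lower bound. Section 5 gives the classifications, which refine the P versus NP-complete dichotomies of Bodirsky & Kára [8] and Bodirsky et al. [6].

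## 2. Preliminaries

### 2.1 Constraint Satisfaction

A finite set $\mathbf A$ of relations over $D$ is *JEPD* if, for each arity $r$ that occurs, its $r$-ary relations partition $D^r$. It is *non-trivial* if some relation is neither empty nor full. We write $\langle\mathbf A\rangle_{\rm b}$ for the relations defined by Boolean combinations of formulas $R(\bar x)$ with $R\in\mathbf A$. For binary $\mathbf A$, the set of unions of its relations is $\mathbf A^{\vee=}$.

An instance of CSP$(\mathbf A)$ is *complete* if it has a constraint on every tuple of variables of every arity that occurs. A *certificate* is a complete satisfiable instance, and $N_{\mathbf A}(w)$ counts the certificates on $w$ given variables. A certificate determines the truth of every constraint over $\langle\mathbf A\rangle_{\rm b}$ on its variables. The language $\mathbf A$ has the *patchwork property* [19] if any two certificates that agree on their common variables have a satisfiable union.

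A language *pp-defines* the relations expressible from it using conjunction, equality and existential quantification.

We use the following case of Shearer's inequality [11].

**Lemma 1.** *Let $j\ge k$, and let $\Sigma$ be a set of vectors, each coordinate of which involves at most $k$ out of $j+1$ variables. Suppose that, for each variable, deleting the coordinates that involve it leaves at most $K$ distinct vectors. Then $|\Sigma|\le K^{(j+1)/(j+1-k)}$.*

### 2.2 Parameterized Complexity

The *primal graph* joins variables that share a constraint. A *tree decomposition* is a tree of sets of variables, called bags, such that each constraint lies within a bag and the bags containing any one variable form a non-empty subtree. Its *width* is the largest bag size minus one. Every input includes a decomposition of width $w$, and $n$ denotes the input size. All our lower bounds hold even when the tree is a path.

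The ETH states that 3-SAT with $\nu$ variables has no $2^{o(\nu)}$-time algorithm. SETH [15] implies that there is no $\delta>0$ for which CNF-SAT can be solved in $2^{(1-\delta)\nu}n^{O(1)}$ time. In particular, it implies $\mathrm P\ne\mathrm{NP}$.

Replacing constraints by fixed pp-definitions increases the width by $O(1)$. Equalities are removed by identifying variables that share a bag, which does not increase the width. All our cost functions satisfy $f(w+O(1))\le f(w)^{1+o(1)}$; for $N_{\mathbf A}$ this follows from Lemma 1. Hence lower bounds transfer along pp-definitions.

### 2.3 Temporal, Spatial and Phylogeny Languages

The following basic languages are JEPD, have the patchwork property and have polynomial-time CSPs; see [12].

1. **Time points.** The basic relations are $<,=,>$ on $\mathbb Q$. A *temporal language* is a finite set of Boolean combinations of them. Its *mirror image* is obtained by reversing the order.

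2. **Intervals, boxes and directions.** The relations of $\mathbf B_{\rm IA}$ specify the order of the endpoints of two rational intervals. They include $\mathsf m$ (meets), $\mathsf p$ (precedes) and $\mathsf{pi}$ (preceded by). The language $\mathbf B_{{\rm BA}_d}$ does the same in each of $d$ coordinates, and $\mathbf B_{\rm CDC}$ compares points of $\mathbb Q^2$ in both coordinates.

3. **Regions.** An RCC5 or RCC8 instance is satisfiable if it has a solution by non-empty regular closed subsets of some topological space. As in [12], we use fixed structures $\mathbf B_{\rm RCC5}$ and $\mathbf B_{\rm RCC8}$ with these CSPs (see [9]).

4. **Leaves.** For leaves of a rooted binary tree, $xy|z$ means that $z$ is not a descendant of the youngest common ancestor $\mathrm{yca}(x,y)$. We allow $x=y$, in which case it means $x\ne z$. The basic relations are $xy|z$, $xz|y$, $yz|x$ and $x=y=z$. A *phylogeny language* is a finite set of Boolean combinations of them.

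The domain $\mathbb L$ in the last item has the *extension property* [5]. Every finite tuple from $\mathbb L$ spans a rooted binary tree, and every finite extension of that tree is spanned by an extension of the tuple. For non-empty sets $Y,Z$, we write $Y|Z$ if $yy'|z$ and $zz'|y$ for all $y,y'\in Y$ and $z,z'\in Z$.

## 3. The Algorithms

We first implement the dynamic programme of [12] in time nearly linear in the number of certificates.

**Proposition 2.** *Let $\mathbf A$ be a non-trivial finite JEPD language with the patchwork property, whose complete instances can be decided in polynomial time. For every finite $\Gamma\subseteq\langle\mathbf A\rangle_{\rm b}$, CSP$(\Gamma)$ can be solved in $N_{\mathbf A}(w)^{1+o(1)}n^{O(1)}$ time.*

*Proof.* Let $k$ be the largest arity in $\mathbf A$. Suppose we have a sorted list of the certificates on $j\ge k$ variables. On $j+1$ variables, choose relations for the tuples in lexicographic order. Keep a partial choice only if deleting any one variable leaves, after renaming, a prefix of a listed certificate. By Lemma 1, at most $N_{\mathbf A}(j)^{(j+1)/(j+1-k)}$ choices survive each step. Test the final ones for satisfiability. This lists all certificates on at most $w+1$ variables within the claimed time.

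An instance is satisfiable if and only if each bag can be given a certificate that satisfies the constraints inside it, with adjacent bags agreeing on their intersection. A solution provides such certificates. Conversely, the patchwork property glues them together one bag at a time, starting at the root.

To decide this condition, work upwards from the leaves. Delete a certificate if it violates a constraint or has no matching certificate at some child. With sorting, the time per tree edge is nearly linear in the length of the lists. ∎

The next two algorithms never tabulate certificates. They build a solution greedily, solving a Boolean CSP at each step. The first scheme is the free-set procedure of Bodirsky & Kára [8]. The second is the split-and-contract procedure of [6], which goes back to Aho et al. [1]. Those papers use them when the Boolean CSP is tractable. We use the fact that it always has width at most $w$, so it can be solved in $2^wn^{O(1)}$ time.

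**Definition 3.** A temporal language is *shuffle-closed* if each of its relations $R$ has the following property. Take $t,s\in R$ and $a\in\mathbb Q$. Keep the entries of $t$ that are at most $a$, and place the other coordinates above them, ordered as in $s$. Then the resulting tuple is in $R$.

This is preservation by the operation called *pp* in [8].

**Proposition 4.** *If a temporal language or its mirror image is shuffle-closed, then its CSP can be solved in $2^wn^{O(1)}$ time.*

*Proof.* By symmetry, assume that the language itself is shuffle-closed. A *prefix* is a sequence $S_1,\dots,S_j$ of disjoint non-empty sets of variables. An assignment *respects* it if it is constant on each $S_i$, these values increase with $i$, and all other variables have larger values. A prefix is *feasible* if each constraint, taken alone, has a satisfying assignment that respects it.

Start with the empty prefix and repeatedly append a set so that the result is feasible. Finding such a set means finding a non-zero solution of a Boolean CSP of width at most $w$. If all variables get placed, the prefix describes a solution. If no set can be appended before then, reject.

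To justify rejection, suppose that $s$ is a solution. Follow the current prefix and order the remaining variables as in $s$. By shuffle-closure, this assignment satisfies every constraint. Its lowest unplaced variables form a set that can be appended. ∎

A *partial tree* on a set $W$ of variables is built from the single *block* $W$ by repeatedly splitting a block into two non-empty blocks $Y,Z$. An assignment *respects* it if $Y|Z$ holds for every split. We restrict a partial tree to a subset of $W$ by intersecting, and dropping splits with an empty side.

Call a relation *reduced* if it is non-empty and implies no equality between distinct variables.

**Definition 5.** A phylogeny language is *splittable* if the following holds for every reduced relation $R$ obtained from one of its relations by identifying zero or more variables. Suppose that some tuple of $R$ respects a partial tree $T$, and some tuple of $R$ satisfies $Y|Z$, where $Y,Z$ partition a block of $T$. Then a single tuple of $R$ does both.

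Definitions 3 and 5 can be checked by inspecting finitely many orders or trees.

**Proposition 6.** *The CSP of a splittable phylogeny language can be solved in $2^wn^{O(1)}$ time.*

*Proof.* View each constraint as a relation on its distinct variables. Reject if one is empty. If one implies $x=y$, identify $x$ and $y$, which contracts an edge of the primal graph. Repeat until all constraints are reduced.

Call a partial tree *feasible* if each constraint has a tuple respecting its restriction. Start with one block. While some block $X$ has at least two variables, look for a split of $X$ that keeps the partial tree feasible. This means finding a non-constant solution of a Boolean CSP of width at most $w$. If all blocks become singletons, the tree is a solution.

Suppose that $X$ has no feasible split. Then every solution is constant on $X$. Indeed, otherwise the solution would satisfy $Y|Z$ for some partition $Y,Z$ of $X$, and this split would be feasible by Definition 5.

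Moreover, $X$ induces a connected subgraph of the primal graph, because splitting off a component would affect no constraint. We can therefore contract $X$ to one variable without increasing the width, and start again. There are fewer than $n$ restarts. ∎

## 4. Tight Lower Bounds

All our lower bounds use one lemma. Informally, a language that can express clauses about the relations between variables must pay for all the information in those relations.

A *test* is a pair $\theta=(\theta^0,\theta^1)$ of disjoint relations of the same arity. Fix finitely many tests over some common set. An *atom* is an expression $\theta(\bar x)$ with distinct variables $\bar x$; we also regard it as a propositional variable. An assignment *decides* this atom, with value $c$, if it maps $\bar x$ into $\theta^c$.

A *profile* on $w$ variables is the vector of values of all atoms under an assignment that decides them all. Let $M(w)$ be the number of profiles. For example, the single test $(>,<)$ on $\mathbb Q$ has $M(w)=w!$, and the *Boolean test* $(\{0\},\{1\})$ has $M(w)=2^w$.

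**Definition 7.** A language $\Gamma$ *reads* the tests if every 3-CNF formula $\Phi$ over atoms can be translated in polynomial time into an instance $I(\Phi)$ of CSP$(\Gamma)$ such that:

- **(R1)** If $I(\Phi)$ is satisfiable, then $\Phi$ is satisfiable as a propositional formula.
- **(R2)** If some assignment decides all atoms in $\Phi$ and makes $\Phi$ true, then $I(\Phi)$ is satisfiable.
- **(R3)** $I(\Phi)$ consists of one gadget per clause. A gadget uses the variables occurring in the atoms of that clause, $O(1)$ private variables, and a set of $O(1)$ global variables shared by all gadgets.

**Lemma 8.** *Suppose that $\Gamma$ reads tests with $M(w)\ge2^{\Omega(w)}$, whose profiles can be listed in $M(w)^2w^{O(1)}$ time. Under SETH, there is no $\varepsilon>0$ for which CSP$(\Gamma)$ can be solved in $M(w)^{1-\varepsilon}n^{O(1)}$ time.*

*Proof.* Suppose there is such an algorithm, with $\varepsilon<1$. Let $\psi$ be a CNF formula with $\nu$ variables. Put $m=\lfloor\nu/4\rfloor$, and let $w$ be least with $M(w)\ge2^m$. Then $w=O(m)$, and $w\to\infty$ as $m\to\infty$. Since $M(w-1)<2^m$, Lemma 1 gives
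$$M(w+c)\le 2^{m+o(m)}\quad\text{for every fixed }c\ge0. \tag{1}$$
We can thus find $w$ and list the set $\Sigma$ of profiles in $2^{2m+o(m)}$ time. Regard $\Sigma$ as a subset of $\mathbb F_2^{\ell}$, where $\ell=w^{O(1)}$ is the number of atoms.

**Claim 1.** *In $2^{2m+o(m)}$ time, we can find a linear map $H:\mathbb F_2^\ell\to\mathbb F_2^m$ and a set $Z$ of at most $m+1$ vectors with $H(\Sigma)+Z=\mathbb F_2^m$.*

Given a list of non-zero vectors, we can find a linear form that equals 1 on at least half of them. Choose its coefficients in order, using the $i$th to serve at least half of the vectors whose last non-zero coordinate is $i$.

Build $H$ row by row, applying this to the differences of the pairs of distinct profiles that earlier rows do not separate. In the end, at most $|\Sigma|^22^{-m}$ ordered pairs of distinct profiles have equal images. By Cauchy–Schwarz,
$$|H(\Sigma)|\ge\frac{|\Sigma|^2}{|\Sigma|+|\Sigma|^22^{-m}}\ge2^{m-1}.$$
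By averaging, for every subset of $\mathbb F_2^m$ some translate of $H(\Sigma)$ covers at least half of it. We find one by trying all translates. After $m+1$ rounds, nothing remains uncovered. This proves Claim 1.

Fix $z\in Z$ and an assignment $\beta$ to the last $\nu-m$ variables of $\psi$. Let $\mathbf a$ be the vector of atoms on $w$ variables.

**Claim 2.** *The condition $\psi(H\mathbf a+z,\beta)$ can be expressed, using auxiliary atoms on fresh variables, by a polynomial-size 3-CNF formula $\Phi_{z,\beta}$ such that $I(\Phi_{z,\beta})$ has a path decomposition of width $w+O(1)$.*

Each clause of $\psi$ becomes a disjunction of affine functions of $\mathbf a$. Evaluate it by a straight-line program with two one-bit registers, one for the current parity and one for the disjunction so far.

Since $M$ is unbounded, some test $\theta$ has both parts non-empty. Represent each successive register value by an atom $\theta(\bar y)$ on its own fresh variables. Each step relates at most three atoms, so it is a conjunction of clauses of size at most three. Add a unit clause requiring the output to be 1.

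Put the $w$ original variables in every bag and run through the programs in order. Only $O(1)$ fresh variables are needed at any time. By (R3), the gadgets add only $O(1)$ to the width. This proves Claim 2.

If some $I(\Phi_{z,\beta})$ is satisfiable, then $\psi$ is satisfiable by (R1). Conversely, let $(y,\beta)$ satisfy $\psi$. By Claim 1, $y=H\sigma+z$ for some $\sigma\in\Sigma$ and $z\in Z$. Realise $\sigma$ on the $w$ original variables, and give each fresh tuple a value in $\theta^0$ or $\theta^1$ as the program requires. Then $I(\Phi_{z,\beta})$ is satisfiable by (R2).

Run the assumed algorithm for all $z$ and $\beta$. By (1), the total time, up to a polynomial factor, is
$$2^{2m+o(m)}+2^{\nu-m}\cdot2^{(1-\varepsilon)m+o(m)}\le2^{(1-\varepsilon/4)\nu+o(\nu)}.$$
This contradicts SETH. ∎

We can now answer the first question from the introduction.

**Theorem 9.** *Assume SETH. For every non-trivial finite JEPD language $\mathbf A$, there is a finite $\Gamma\subseteq\langle\mathbf A\rangle_{\rm b}$ such that CSP$(\Gamma)$ has no $N_{\mathbf A}(w)^{1-\varepsilon}n^{O(1)}$-time algorithm for any $\varepsilon>0$. If $\mathbf A$ also has the patchwork property and its complete instances can be decided in polynomial time, then CSP$(\Gamma)$ has cost $N_{\mathbf A}(w)$.*

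*Proof.* Let $\Gamma$ consist of the disjunctions of three formulas of the form $R(\bar x)$ or $\neg R(\bar x)$, with $R\in\mathbf A$. For each relation $R'$ obtained from a member of $\mathbf A$ by identifying zero or more arguments, take the test $(\neg R',R')$. Profiles correspond to certificates, so $M=N_{\mathbf A}$. Every clause is itself a constraint over $\Gamma$, so $\Gamma$ reads the tests.

A relation of arity $k$ that is neither empty nor full can hold or fail independently on disjoint tuples. Hence $M(w)\ge2^{\lfloor w/k\rfloor}$.

Suppose the algorithm exists. It can decide whether a partial profile is realisable, using a single bag. By branching on the atoms, it lists all profiles in $M(w)^2w^{O(1)}$ time. Lemma 8 now gives a contradiction. The last statement follows from Proposition 2. ∎

For example, take a homogeneous structure with at least two elements and a finite relational signature, whose finite substructures are described by finitely many forbidden ones. Let $\mathbf A$ consist of its orbits of $k$-tuples, for large enough $k$. Then $\mathbf A$ has the patchwork property [2], and complete instances can be checked locally. The cost in Theorem 9 is then the number of orbits of $w$-tuples.

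## 5. Applications

### 5.1 Temporal Languages

We use the following relations:
$$\begin{aligned}
\mathrm{Betw}(x,y,z)&\iff x<y<z\ \vee\ z<y<x,\\
\mathrm{Cycl}(x,y,z)&\iff x<y<z\ \vee\ y<z<x\ \vee\ z<x<y,\\
T_3(x,y,z)&\iff x=y<z\ \vee\ x=z<y,\\
\mathrm{Same}(x,z;y)&\iff (x<y\wedge z<y)\ \vee\ (x>y\wedge z>y).
\end{aligned}$$
In addition, $\mathrm{Sep}(x,y;u,v)$ says that the four points are distinct and exactly one of $u,v$ lies between $x$ and $y$.

The next theorem collects results of Bodirsky & Kára [7, 8]; see also [3, Chapters 7 and 12]. An *equality relation* is a Boolean combination of equalities over an infinite set.

**Theorem 10.** *A finite language of equality relations either has its CSP in P or pp-defines all equality relations. Every temporal language $\Gamma$ satisfies one of the following:*

- *(a) CSP$(\Gamma)$ is in P;*
- *(b) $\Gamma$ or its mirror image is shuffle-closed and pp-defines $T_3$;*
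- *(c) $\Gamma$ pp-defines Betw, Cycl or Sep;*
- *(d) $\Gamma$ pp-defines all equality relations.*

*If $\Gamma$ pp-defines $<$, then (a) or (b) holds, or $\Gamma$ pp-defines Betw.*

**Lemma 11.** *The language $\{T_3\}$ reads the Boolean test. The languages $\{\mathrm{Same}\}$, $\{\mathrm{Betw}\}$ and $\{\mathrm{Cycl},<\}$ read the test $(>,<)$.*

*Proof.* For $T_3$ we use the encoding of one-in-three satisfiability from [8]. Take a global variable $p$ and call $x$ true if $x=p$. Then $T_3(p,x,x')$ expresses negation. The formula
$$\mathrm{One}(x,y,z):=\exists u\,\big(T_3(p,x,u)\wedge T_3(u,y,z)\big)$$
implies that exactly one of $x,y,z$ is true. The converse holds when the false variables exceed $p$ and $y\ne z$. Translate a clause $\ell_1\vee\ell_2\vee\ell_3$ as
$$\mathrm{One}(\neg\ell_1,a,b)\wedge\mathrm{One}(\ell_2,b,c)\wedge\mathrm{One}(\neg\ell_3,c,d),$$
with $a,b,c,d$ private. This has a Boolean solution exactly when the clause holds. For (R2), give the false variables distinct values above $p$.

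For Same, define
$$\mathrm{Par}(x,y,u,v):=\exists z,z'\,\big(\mathrm{Same}(x,z;y)\wedge\mathrm{Same}(y,z';z)\wedge\mathrm{Same}(z,u;z')\wedge\mathrm{Same}(z',v;u)\big).$$
If $x<y$, the conjuncts successively give $z<y$, $z<z'$, $u<z'$ and $u<v$. Conversely, if $x<y$ and $u<v$, take $z$ very small and $z'$ very large. The case $x>y$ is symmetric. So Par says that the two pairs are strictly ordered in the same direction.

Write a clause as $x_1<y_1\vee x_2<y_2\vee x_3<y_3$, swapping the arguments of negated atoms. With global variables $p,q$, its gadget is
$$\mathrm{Par}(a_0,a_3,p,q)\wedge\bigwedge_{i=1}^3\mathrm{Par}(x_i,y_i,a_{i-1},a_i). \tag{2}$$
In any solution, some pair $(x_i,y_i)$ has the direction of $(p,q)$. Declaring the atoms with this direction true gives (R1). For (R2), take $p<q$ and make one upward step from $a_{i-1}$ to $a_i$ sufficiently large.

Finally, Same$(x,z;y)$ is defined by each of
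$$\exists u\,\big(\mathrm{Betw}(x,y,u)\wedge\mathrm{Betw}(z,y,u)\big),$$
$$\exists u\,\big(u<x\wedge u<z\wedge\mathrm{Cycl}(u,x,y)\wedge\mathrm{Cycl}(u,z,y)\big).\qquad∎$$

**Theorem 12.** *Assume SETH, and let $\Gamma$ be a temporal language whose CSP is not in P. If $\Gamma$ or its mirror image is shuffle-closed, then CSP$(\Gamma)$ has cost $2^w$. Otherwise it has cost $w^w$.*

*Proof.* There are at most $w^w$ certificates on $w$ variables, so Propositions 2 and 4 give the upper bounds. In case (b) of Theorem 10, Lemmas 8 and 11 give the lower bound $2^w$. It remains to prove the lower bound $w^w$ in cases (c) and (d).

For $\{\mathrm{Betw}\}$ and $\{\mathrm{Cycl},<\}$ it follows from the same lemmas, since $w!=w^{(1-o(1))w}$. To transfer it to Sep and to Cycl, add one global variable $r$. Replace $\mathrm{Betw}(x,y,z)$ by $\mathrm{Sep}(r,y;x,z)$ in the first case, and $x<y$ by $\mathrm{Cycl}(r,x,y)$ in the second.

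A solution of the old instance extends by making $r$ smallest. Given a solution of the new instance, move all values below $r$ to the top, keeping their order. This preserves Cycl and Sep, and yields a solution of the old instance.

In case (d), $\Gamma$ reads the test $(\ne,=)$. Its profiles are the partitions of a $w$-element set, and there are $w^{(1-o(1))w}$ of these. ∎

### 5.2 Qualitative Spatial and Temporal Calculi

For $\Gamma\subseteq\langle\mathbf B_{\rm IA}\rangle_{\rm b}$, let $\Gamma'$ be the temporal language obtained by viewing each relation as a relation on endpoints.

**Corollary 13.** *Assume SETH. Let $\Gamma$ be finite with $\mathbf B_{\rm IA}\subseteq\Gamma\subseteq\langle\mathbf B_{\rm IA}\rangle_{\rm b}$, and suppose that CSP$(\Gamma)$ is not in P. Its cost is $2^w$ if $\Gamma'$ or its mirror image is shuffle-closed, and $w^{2w}$ otherwise.*

*Proof.* There are at most $(2w)^{2w}$ certificates, so Proposition 2 gives the upper bound $w^{2w}$. In the algorithm of Proposition 4, only the first unplaced endpoint of an interval can be placed next. Each interval thus contributes one Boolean variable, which gives the upper bound $2^w$.

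The relation $\mathsf m$ pp-defines every equality between endpoints. For example, two intervals start together if and only if some interval meets both. Hence gadgets over $\Gamma'$ become gadgets over $\Gamma$: use fresh intervals for each constraint, and represent single points by left endpoints.

The language $\Gamma'$ pp-defines $<$, and its CSP is not in P. By Theorem 10, either case (b) holds for $\Gamma'$, giving the lower bound $2^w$, or $\Gamma'$ pp-defines Betw. In the latter case, gadget (2) reads the four tests that compare endpoints of two intervals. They have $(2w)!/2^w=w^{(2-o(1))w}$ profiles, so Lemma 8 applies. ∎

**Corollary 14.** *Under SETH, CSP$(\mathbf B_{\rm IA}^{\vee=})$ and CSP$(\mathbf B_{\rm CDC}^{\vee=})$ have cost $w^{2w}$, and CSP$(\mathbf B_{{\rm BA}_d}^{\vee=})$ has cost $w^{2dw}$.*

*Proof.* The upper bounds follow from Proposition 2 by counting orders in each coordinate.

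Each language expresses Same within each coordinate. For intervals, require $x,z$ to lie strictly inside $I$ and $y$ strictly inside $J$, where $I\,\{\mathsf p,\mathsf{pi}\}\,J$. For CDC, take points $a,b,c$ with first coordinates $x,y,z$. Require $a\,\{\mathrm{NE},\mathrm{SW}\}\,b$ and $c\,\{\mathrm{NE},\mathrm{SW}\}\,b$, and give $a$ and $c$ the same second coordinate. The other coordinate is symmetric.

The relation $\{\mathrm{NE},\mathrm{SW}\}$, or $\{(\mathsf p,\dots,\mathsf p),(\mathsf{pi},\dots,\mathsf{pi})\}$, orders a fresh pair in the same direction in all coordinates. With Par, it copies any comparison into the first coordinate, where we apply (2). Thus the language reads all coordinate comparisons. There are $(w!)^2$ profiles for CDC, and $((2w)!/2^w)^d$ for the Block Algebra, with $d=1$ for IA. Apply Lemma 8. ∎

We now settle the question from [12]. Our gadget combines the forcing rule for transitive orientations with a cycle of containments, in the spirit of the NP-hardness proof of Renz & Nebel [21].

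**Theorem 15.** *Let $\mathbf B$ be $\mathbf B_{\rm RCC5}$ or $\mathbf B_{\rm RCC8}$. Under SETH, CSP$(\mathbf B^{\vee=})$ has cost $N_{\mathbf B}(w)=2^{\Theta(w^2)}$. Under the ETH, it cannot be solved in $2^{o(w^2)}n^{O(1)}$ time.*

*Proof.* Let $K(x,y)$ range over "$x$ is a proper part of $y$" and "the interiors of $x$ and $y$ intersect". For RCC8, also include "$x$ is a non-tangential proper part of $y$" and "$x$ and $y$ intersect". Each $K$ remains true when $y$ grows. Use the tests $(\neg K,K)$, restricted to pairs of different regions.

Profiles correspond to certificates that identify no two variables, so $M(w)\le N_{\mathbf B}(w)\le w^wM(w)$. Every graph is the overlap graph of distinct sets in a discrete space. Hence $M(w)\ge2^{\binom w2}$ and $M(w)=N_{\mathbf B}(w)^{1-o(1)}$. The profiles can be listed by branching, since CSP$(\mathbf B)$ is in P.

We show that $\mathbf B^{\vee=}$ reads these tests. Write $\subset$ for proper containment, and $+,-$ for the operations of the Boolean algebra of regular closed sets. An *arrow* $(a,b)$ is a pair constrained to be *up* ($a\subset b$) or *down* ($b\subset a$). A *wire* from $(a,b)$ to $(a',b')$ consists of the arrows
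$$(a,b),\ (c,b),\ (c,e),\ (a',e),\ (a',b'),$$
together with constraints making each of $\{a,c\}$, $\{b,e\}$, $\{c,a'\}$ and $\{e,b'\}$ incomparable under containment.

Consecutive arrows have the same direction, since otherwise transitivity would violate an incomparability. Conversely, suppose that the end arrows have the same direction and that $a+b$ is disjoint from $a'+b'$. If they are up, the wire is satisfied by $c=b-a$ and $e=c+a'$. If they are down, it is satisfied by $e=a'-b'$ and $c=b+e$.

Give each literal of a clause a private arrow $(a,b)$:

- for $K(x,y)$, require $K(x,a)$ and $b=y$;
- for $\neg K(x,y)$, require $y\subseteq a$ and $\neg K(x,b)$.

By monotonicity, an arrow that is up forces its literal. Add private variables $g_1,g_2,g_3$ and wire the $i$th arrow to $(g_i,g_{i+1})$, with indices modulo 3. These three arrows cannot all be down. This proves (R1).

For (R2), realise the given assignment in a topological space. For each assigned region $y$, add an isolated point to $y$ and to all assigned regions containing $y$. This changes no relation. Call the resulting space $X$, and add as many further isolated points outside $X$ as needed. With $o$ one of these, use the following values.

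| Literal | Up (if the literal is true) | Down (always) |
|---|---|---|
| $K(x,y)$ | $a=y$ without its own added point, $b=y$ | $a=X+o$, $b=y$ |
| $\neg K(x,y)$ | $a=y$, $b=y+o$ | $a=y+o$, $b=o$ |

The up entries are valid because $x\ne y$. In the first row, a proper part of $y$ does not contain the point added for $y$, and intersections are witnessed in the original space. In the second row, adding $o$ to $y$ does not change $K(x,y)$.

Set the arrow of one true literal $i$ up, and the other two down. Choose $g_i\subset g_{i+2}\subset g_{i+1}$ from unused isolated points, and complete the wires. This proves (R2).

Lemma 8 and Proposition 2 give the SETH statement. For the ETH statement, represent the $\nu$ variables of a 3-CNF formula by overlap atoms on distinct unordered pairs of $O(\sqrt\nu)$ regions. Every truth assignment is realisable. The translation is therefore equisatisfiable, and it has width $O(\sqrt\nu)$. ∎

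### 5.3 Phylogeny Languages

Let $C(x,y,z)$ be $xy|z$, and let $F(x,y,z)$ be $xy|z\vee yz|x$. The *quartet* relation $Q(x,y,u,v)$ says that the four leaves are distinct and that the path from $x$ to $y$ is disjoint from the path from $u$ to $v$. The next theorem collects results of Bodirsky et al. [5, 6], where $F$ is called $N$.

**Theorem 16.** *Every phylogeny language $\Gamma$ satisfies one of the following:*

- *(a) CSP$(\Gamma)$ is in P;*
- *(b) $\Gamma$ pp-defines $C$ and $F$;*
- *(c) $\Gamma$ pp-defines $Q$;*
- *(d) $\Gamma$ has the same satisfiable instances as some language of equality relations.*

*If $\Gamma$ pp-defines $C$, then (a) or (b) holds.*

The boundary we need runs through case (b). We show that, in this case, any failure of Definition 5 lets the language read entire trees. The *tree test* is $(ac|b\vee bc|a,\ ab|c)$, restricted to distinct $a,b,c$.

**Lemma 17.** *Suppose that a phylogeny language $\Gamma$ pp-defines $C$ and $F$. Then $\Gamma$ reads the Boolean test. If $\Gamma$ is not splittable, it also reads the tree test.*

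*Proof.* Given $p\ne q$, say that $x$ has *bit* 0 if $xp|q$, and bit 1 if $xq|p$. Thus $F(p,x,q)$ says that $x$ has a bit.

**Claim 1.** *Every Boolean relation on bits is pp-definable, with $p,q$ as additional free variables.*

On elements whose bits are not all equal, $F$ holds unless the bits are $010$ or $101$. So, on elements with bits, $\exists u\,(up|q\wedge F(x,y,u))$ says that $y$ has bit 0 whenever $x$ does. When both have bit 0, a witness is $u=y$ if $x\ne y$, and any other element with bit 0 if $x=y$. Equality of bits is therefore pp-definable.

Applying $F$ to fresh elements with the same bits as $x,y,z$ defines the Boolean relation $\{0,1\}^3\setminus\{010,101\}$. It is not closed under conjunction, disjunction or majority, since
$$110\wedge011=010,\qquad 100\vee001=101,\qquad \mathrm{maj}(110,011,000)=010.$$
It has six tuples, so it is not affine. Together with the two constants, it pp-defines all Boolean relations by Schaefer's theorem [22]. This proves Claim 1 and the first assertion.

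Fix $p_0\ne q_0$. Choose $r_1\ne p_0$ with $r_1p_0|q_0$, and $r_2$ with $p_0q_0|r_2$. Put $U_i=\{x: xr_i|p_0\}$. For non-empty finite $X$,
$$X\subseteq U_1\ \Rightarrow\ X|\{p_0\}\text{ and }(X\cup\{p_0\})|\{q_0\},\qquad X\subseteq U_2\ \Rightarrow\ X|\{p_0,q_0\}. \tag{3}$$
Each $U_i$ has the extension property by itself: include $r_i$ in the desired tree, and attach $p_0$ above its root.

Let $\varnothing\ne\varphi\subseteq\pi$ be pp-definable relations on variables $X$. Call $(\pi,\varphi)$ a *switch* if there are $U\in\{U_1,U_2\}$ and a pp-formula $\sigma(p,q,s,X)$ such that:

- **(S1)** whenever $\sigma$ holds and $s$ has bit 1, $\varphi(X)$ holds;
- **(S2)** for $X$ with values in $U$, $\pi(X)$ implies $\sigma(p_0,q_0,p_0,X)$, and $\varphi(X)$ implies $\sigma(p_0,q_0,q_0,X)$.

We may add the same pp-definable conjunct, possibly with new variables, to both relations of a switch, provided $\varphi$ stays non-empty. We may also project both relations, by the extension property of $U$. Call a switch *proper* if $\pi\setminus\varphi$ contains an injective tuple.

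**Claim 2.** *If there is a proper switch, then $\Gamma$ reads the tree test.*

We first construct a switch on $a,b,c$ in which $\pi$ contains all injective triples, while $\varphi$ implies $ab|c$ and contains all injective triples satisfying $ab|c$.

Start with a proper switch and an injective $t\in\pi\setminus\varphi$. Add conjuncts one at a time: first all disequalities, then all triples true in $t$. Together they determine the tree of $t$, so $\varphi$ would eventually become empty. Stop just before this happens, and project onto the variables of the next conjunct.

If that conjunct is a disequality, we have the switch $(\mathbb L^2,=)$. Apply it to $c,c'$, add $ab|c'$ and project out $c'$. This gives $(\mathbb L^3,ab|c)$, as required.

Otherwise, write the conjunct as $bc'|a$. All remaining tuples are injective. The relation $\pi$ allows $bc'|a$, and $\varphi$ does not. After exchanging $b$ and $c'$ if necessary, $\varphi$ allows $ab|c'$. Adding $F(a,b,c')$ gives the switch
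$$(ab|c'\vee bc'|a,\ \ ab|c')$$
on injective triples. Now add $F(b,c',c)$ and project out $c'$.

The conjunct $F(b,c',c)$ puts $\mathrm{yca}(b,c')$ at or below $\mathrm{yca}(b,c)$, so the new $\varphi$ implies $ab|c$. Taking $c'=c$ shows that it contains every injective triple with $ab|c$. Taking $c'$ to be a new sibling of $b$ shows that the new $\pi$ contains every injective triple.

A clause over the tree test is a disjunction of at most six triples. Use the constructed switch for each triple, with global $p,q$ and a private $s$. By Claim 1, we can require one of these variables $s$ to have bit 1. Then (S1) gives (R1). For (R2), realise the tree of the given assignment inside $U$ and apply (S2). This proves Claim 2.

From now on, assume that there is no proper switch. We show that $\Gamma$ is splittable.

**Claim 3.** *Let $R$ be pp-definable, and let $T$ be a partial tree respected by some tuple of $R$. Let $X$ be a non-empty subset of a block of $T$. Then every injective tuple in the projection of $R$ onto $X$ extends to a tuple of $R$ that respects $T$.*

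Add the splits of $T$ to $R$ in the order in which they were made. Let $R'$ be the current relation and $(Y,Z)$ the next split. Let $\pi$ and $\varphi$ be the projections onto $X$ of $R'$ and $R'\wedge(Y|Z)$. It suffices to show that $(\pi,\varphi)$ is a switch, since then no injective tuple is lost at this step.

Up to exchanging $Y$ and $Z$, there are two cases:

1. $X\subseteq Y$. We use $U_1$.
2. An earlier split separates $X$ from $Y\cup Z$, so $R'$ implies $X|(Y\cup Z)$. We use $U_2$.

Let $\sigma$ say that $X$ extends to a tuple of $R'$ in which all of $Y$ has bit 0 and all of $Z$ has the bit of $s$. This is a pp-formula by Claim 1, and (S1) is immediate.

For (S2), extend the given values of $X$ to a tuple of $R'$. If $s$ is to equal $q$, choose this tuple with $Y|Z$. Add $p$ and $q$ to its tree as follows:

- In case 1, let $p$ be a new leaf attached immediately above $\mathrm{yca}(X)$. In case 2, let $p$ be a leaf of $Y$.
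- For $s=p$, let $q$ be a new leaf attached immediately above $\mathrm{yca}(Y\cup Z\cup\{p\})$. For $s=q$, let $q$ be a leaf of $Z$.

The bits of $Y$ and $Z$ are now as $\sigma$ requires. By (3), the tree on $X,p,q$ is the tree on $X,p_0,q_0$. The extension property therefore realises the whole tree with $p=p_0$, $q=q_0$ and the given values of $X$. This proves Claim 3.

Finally, let $R$, $T$, $Y$ and $Z$ be as in Definition 5, and let $t\in R$ satisfy $Y|Z$. Suppose that $t(x)=t(y)$ for distinct variables $x,y$. View the tree of $t$ as a partial tree whose blocks are the classes of equal variables. Since $R$ is reduced, Claim 3 with $X=\{x,y\}$ gives a tuple of $R$ that respects this partial tree and separates $x$ from $y$. It has more distinct values than $t$, and it still satisfies $Y|Z$.

Repeating this, we may assume that $t$ is injective. Apply Claim 3 to $T$ and the restriction of $t$ to $X=Y\cup Z$. The resulting tuple respects $T$ and satisfies $Y|Z$. Hence $\Gamma$ is splittable. ∎

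**Theorem 18.** *Assume SETH, and let $\Gamma$ be a phylogeny language whose CSP is not in P. If $\Gamma$ is splittable, then CSP$(\Gamma)$ has cost $2^w$. Otherwise it has cost $w^w$.*

*Proof.* A new variable can be added to a tree on $j$ variables in at most $3j$ ways, so there are at most $3^ww!$ certificates. Propositions 2 and 6 give the upper bounds.

The tree test has $(2w-3)!!=w^{(1-o(1))w}$ profiles. In case (b) of Theorem 16, both lower bounds follow from Lemmas 8 and 17. It remains to prove the lower bound $w^w$ in cases (c) and (d). Case (d) follows from Theorem 10 and the last paragraph of the proof of Theorem 12.

For case (c), consider first $\{C,Q\}$. Its CSP is NP-hard [24], so it pp-defines $F$ by Theorem 16. It is not splittable. Indeed, $Q(x,y,u,v)$ allows $\{x,y,u\}|\{v\}$, in the tree $(((x,y),u),v)$. It also allows $\{x\}|\{y,u\}$, in the tree $(x,(y,(u,v)))$. But the only tree with both splits and distinct leaves is $((x,(y,u)),v)$, which violates $Q$. Hence the lower bound $w^w$ holds for $\{C,Q\}$.

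Let $C_d$ be $C$ restricted to distinct leaves. Since $C(x,y,z)$ is equivalent to $\exists u\,(C_d(x,u,z)\wedge C_d(y,u,z))$, the bound also holds for $\{C_d,Q\}$.

To eliminate $C_d$, add a global variable $r$ and replace $C_d(x,y,z)$ by $Q(x,y,z,r)$. Require $r$ to differ from all other variables, using a projection of $Q$. A solution of the old instance extends by attaching $r$ above the root. A solution of the new instance gives one of the old by re-rooting at $r$ and deleting $r$, which preserves $Q$. The width grows by $O(1)$. ∎

**Example 19.** The forbidden triple problem is the CSP of $F$ restricted to distinct leaves, and it is NP-hard [10]. This relation is splittable. After one split, only a block of size two remains to be split, and its leaves are already distinct. So, under SETH, the problem has cost $2^w$. Quartet consistency is CSP$(\{Q\})$ and has cost $w^w$.

## 6. Discussion and Future Research

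Theorem 9 shows that, under SETH, no algorithm for all Boolean combinations of a non-trivial patchwork language can reduce the number of certificates by a fixed power. Theorems 12 and 18 show that NP-hard temporal and phylogeny languages have only one way to do better: a greedy sequence of Boolean choices. No cost lies strictly between $2^w$ and $w^w$ in these families.

Theorem 9 concerns the hardest language over $\mathbf A$, and we do not classify every language over every $\mathbf A$. Natural next cases are the expansions of the Cardinal Direction Calculus, the Block Algebra, RCC8 and the Branching Time Algebra. Lemma 8 provides a candidate for the cost in each case, namely the largest number of profiles that the language can read. It would be interesting to know whether this always gives the right answer for NP-hard languages over a patchwork language with a polynomial-time CSP.
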